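\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\f}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\HY}{\mathit{HY}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bM}{\bar M}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}[prop]{Assumption}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{exa}[prop]{Example}
\newtheorem{rem}[prop]{Remark}

\begin{document}

\title{Separating co-jumps from integrated covolatility\\ under asynchronous Poisson sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
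\maketitle

\begin{abstract}
Let the components of a bivariate It\^o semimartingale be observed at independent Poisson times with intensities of order $n$. The Hayashi--Yoshida estimator recovers the sum of integrated covolatility and co-jumps at rate $n^{-1/2}$, whatever the jump activity. We determine how well each summand can be estimated when the $r$th powers of the jumps are summable, $1<r<2$. If the coefficients are $1/2$-H\"older in mean square, the minimax rate is exactly $n^{-1/2}\vee(n^{-3}\log^2n)^{(2-r)/(6-r)}$. Root-$n$ separation is thus possible if and only if $r<6/5$, and we prove a joint stable limit theorem in this range. If the coefficients are merely bounded, the minimax rate is $n^{-1/2}\vee n^{-4(2-r)/(8-r)}$ up to logarithms, with a transition at $r=8/7$. Both rates beat the optimal rate for synchronous equidistant observations by a power of $n$.\\[.2cm]
{\it Keywords}: asynchronous observations, co-jumps, infinite variation, minimax rates
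\end{abstract}

\section{Introduction}

Much of high-frequency statistics is concerned with telling diffusive risk from jump risk. For two processes $X$ and $Y$ with spot covariance matrix $c$, this means estimating the two terms in
\begin{equation}\label{qcv}
[X,Y]_1=C+D,\qquad C=\int_0^1c^{12}_s\,ds,\qquad D=\sum_{s\le1}\Delta X_s\Delta Y_s .
\end{equation}
The standard tool is truncation of large increments; see \citet{M09}. \citet{MG12} combined it with the estimator of \citet{HY05} to estimate $C$ consistently from asynchronous data, and \citet{K14} proved asymptotic mixed normality for this method.

For equidistant data the limits of the problem are well understood. If the $r$th powers of the jumps are summable and $r>1$, \citet{JR14} show that no estimator of integrated volatility has a uniform error of smaller order than $(n\log n)^{-(2-r)/2}$. This bound is attained for L\'evy processes, and its exponent is also the right one for general semimartingales with bounded characteristics. \citet{P20} treats the covolatility of bivariate L\'evy processes. The rate $n^{-1/2}$ can be restored if the small jumps are assumed to be stable-like, as in \citet{JT14}. Recently \citet{L26} showed, using jumps that react to the price, that the time regularity of the jump compensator decides whether the logarithmic gain is available.

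The sum $C+D$ is easier. \citet{BV15} prove that the error of the Hayashi--Yoshida estimator, multiplied by $\sqrt n$, converges to $\mathcal V+\mathcal Z$ for jumps of any activity. Here $\mathcal V$ stems from the continuous part, while $\mathcal Z$ is built from the jumps and from the random lengths of the observation intervals around them. Their main example is a pair of independent Poisson clocks. Can this limit theorem be split, so that $C$ is estimated with error $\mathcal V$ and $D$ with error $\mathcal Z$? If not, what are the best rates? We know of no work on these questions for jumps of infinite variation.

One would expect the answer to be negative for all $r>1$, since asynchronicity is usually a loss. We show that the theorem can be split for $r<6/5$, under a standard time regularity of the coefficients and with no assumption on the shape of the jump measure. We also find the exact minimax rate for every $r\in(1,2)$, which shows that $6/5$ is sharp. The gain comes from the interval lengths that enter $\mathcal Z$: a small jump occasionally falls into a very short interval, where it is visible. Without time regularity the threshold drops to $8/7$ and the minimax exponent changes. The reason is that a jump whose sign follows the recent past of the other component can imitate a co-jump. So, in contrast to the equidistant case, L\'evy processes are polynomially easier than general semimartingales.

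Section \ref{sec:2} introduces the model and recalls two benchmarks. Sections \ref{sec:3} and \ref{sec:4} treat regular and bounded coefficients, respectively. All proofs are collected in the Appendix.

\section{The setting and two baseline results}\label{sec:2}

Let $Z=(X,Y)$ be given on a filtered probability space by
\[
Z_t=Z_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\!\!\int\delta(s,z)\,\tilde\mu(ds,dz),\qquad 0\le t\le1 .
\]
Here $W$ is a planar Brownian motion, $\tilde\mu$ is a compensated Poisson random measure with intensity $ds\otimes\nu(dz)$, the coefficients are predictable, and $c=\sigma\sigma^\top$. Norms are Euclidean. Fix $1<r<2$ and $A>0$.

\begin{ass}\label{assB}
For all $s$ and $z$, each of $|b_s|$, $|\sigma_s|^2$, $|\delta(s,z)|$ and $\int|\delta(s,z)|^r\nu(dz)$ is at most $A$.
\end{ass}

\begin{ass}\label{assH}
For all $s$ and $t$,
\[
\E\Big[|b_t-b_s|^2+|\sigma_t-\sigma_s|^2+\int|\delta(t,z)-\delta(s,z)|^2\nu(dz)\Big]\le A|t-s| .
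\]
\end{ass}

Let $\cB(r,A)$ be the class of processes that satisfy Assumption \ref{assB}, and $\cH(r,A)$ the class of those that satisfy both. Assumption \ref{assH} holds for L\'evy processes, and it allows the usual semimartingale volatility, including leverage and volatility jumps.

Let $\Pi_1,\Pi_2$ be Poisson processes on $\R$ with intensities $n\lambda_1,n\lambda_2$, independent of each other and of the filtered space. We observe $(s,X_s)$ for $s\in\Pi_1\cap[0,1]$ and $(s,Y_s)$ for $s\in\Pi_2\cap[0,1]$. The intervals $(s,s']$ between consecutive points are called gaps. They are denoted by $I$ for $\Pi_1$ and by $J$ for $\Pi_2$. The length $\ell^{(l)}$ of the gap of $\Pi_l$ around a fixed time has the law $\Gamma(2,n\lambda_l)$, and we abbreviate $\ell=\ell^{(1)}$. Write $X(I)$ for the increment over $I$, and $\hat I$ for the union of all $J$ that meet $I$. Up to end effects of order $O_p(1/n)$, the Hayashi--Yoshida estimator is
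\[
\HY_n(Z)=\sum_IX(I)\,Y(\hat I).
\]
Unless stated otherwise, sums over $I$ run over the gaps with $\hat I\subset[0,1]$.

A rate $w_n$ is \emph{attained} by $\hat C_n$ on a class if $\hat C_n-C=O_p(w_n)$ uniformly on that class. It is a \emph{lower bound} if, for some $c_0>0$,
\[
\liminf_{n\to\infty}\ \inf_{\hat C}\ \sup_Z\ \PP(|\hat C-C|>c_0w_n)>0 .
\]
Estimators may depend on $r,A,\lambda_1,\lambda_2$. We check in Appendix \ref{appA} that
\begin{equation}\label{HYrate}
\HY_n(Z)-C-D=O_p(n^{-1/2})\quad\text{uniformly on }\cB(r,A).
\end{equation}
Hence our upper bounds for $C$ also hold for $D$, and so does every lower bound with $\sqrt n\,w_n\to\infty$.

The first benchmark is the limit theorem of \citet[Theorem 4.4 and Example 4.5 of the 2013 preprint]{BV15}. Their structural condition, which we call (BV), is that the drift, the two volatilities, the correlation and $\delta(\cdot,z)$ are continuous in time, and that $|\delta(s,\cdot)|$ is dominated by a fixed bounded function in $L^2(\nu)$. Under (BV),
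\begin{equation}\label{BV}
\sqrt n\,\big(\HY_n(Z)-C-D\big)\longrightarrow\mathcal V+\mathcal Z
\end{equation}
stably in law with respect to the space carrying $Z$. Given that space, $\mathcal V$ is centred normal with a variance determined by $c,\lambda_1,\lambda_2$. Further, $\mathcal Z=\sum_p(\Delta X_{S_p}U_p+\Delta Y_{S_p}U_p')$, where $(S_p)$ enumerates the jump times. The pairs $(U_p,U_p')$ are conditionally independent of each other and of $\mathcal V$, and have centred mixed normal laws determined by $c_{S_p},\lambda_1,\lambda_2$.

The second benchmark concerns observations $Z_{i/n}$, $0\le i\le n$. By \citet[Theorems 3.1 and 3.2]{JR14}, the minimax rate for $C$ is then $n^{-(2-r)/2+o(1)}$ on both of our classes. The upper bound follows by polarization, and the lower bound by taking $X=Y$. Their classes allow unbounded jumps, but by their (4.4) the large jumps in the lower bound construction have vanishing intensity. We use this result for comparison only.

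\section{Asymptotics for regular coefficients}\label{sec:3}

\subsection{Discussion of the estimator and notation}

Put $L=\log n$ and
\[
\alpha_n=\big(L^2/n^3\big)^{\frac{2-r}{6-r}} .
\]
A heuristic count explains this rate. There may be $a^{-r}$ co-jumps of size $a\ll n^{-1/2}$, and they contribute $a^{2-r}$ to $D$. Such a jump is visible in $X$ if its gap is shorter than $a^2/L$, which has probability of order $(na^2/L)^2$. The accompanying increment of $Y$ then carries information $na^2$. The total information $a^{-r}(na^2/L)^2na^2$ equals one when $a^{2-r}=\alpha_n$.

To turn this into an estimator, set
\[
\eps=\alpha_n\vee\frac1{L\sqrt n},\qquad a=\eps^{\frac1{2-r}},\qquad h=\frac{a^2}{128AL},\qquad v=\eps^{2/3},
\]
\[
u(t)=a\,(1\vee t/h)^{1/r},\qquad M(t)=\frac{1+n\lambda_1t}{r\,(n\lambda_1t)^2}\,1_{\{t>h\}} .
\]
Fix a smooth even function $k$, nonincreasing on $[0,\infty)$, with $k=1$ on $[-1,1]$ and $k=0$ outside $(-2,2)$. Define
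\[
f_t(x)=x\Big[k\Big(\frac x{u(t)}\Big)+M(t)\,\frac x{u(t)}\,k'\Big(\frac x{u(t)}\Big)\Big],\qquad\varphi(y)=y\,k(y/v),
\]
and
\begin{equation}\label{est}
\hat C_n=\sum_If_{|I|}\big(X(I)\big)\,\varphi\big(Y(\hat I)\big),\qquad\hat D_n=\HY_n(Z)-\hat C_n .
\end{equation}
Without the term containing $M$, this is a truncated Hayashi--Yoshida estimator. For $t>h$, the product of $M(t)$ and the density of $\ell$ is $\PP(\ell>t)\,u'(t)/u(t)$. Integration by parts therefore gives
\begin{equation}\label{calib}
\E f_\ell(x)=x\,k(x/a)\qquad\text{for all }x .
\end{equation}
Every threshold $u(|I|)$ lies above the Brownian fluctuations on $I$. Yet, on average over the observation times, a jump is truncated at the level $a$, which is far below a typical Brownian increment. Reweighting by inverse inclusion probabilities goes back to \citet{HT52}, and \eqref{calib} is akin to the randomized debiasing of \citet{RG15}.

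\subsection{Asymptotic theory}

\begin{theo}\label{theo1}
The estimator $\hat C_n$ attains the rate $n^{-1/2}\vee\alpha_n$ on $\cH(r,A)$. This rate is a lower bound, already on the L\'evy processes in $\cH(r,A)$.
\end{theo}

At $r=6/5$ we have $\alpha_n=n^{-1/2}(\log n)^{1/3}$. So $n^{-1/2}$ is attainable if and only if $r<6/5$. In that range \eqref{BV} splits.

\begin{theo}\label{theo2}
Let $r<6/5$ and let $Z\in\cH(r,A)$ satisfy {\rm(BV)}. Then, stably in law as in \eqref{BV},
\[
\sqrt n\,\big(\hat C_n-C,\ \hat D_n-D\big)\longrightarrow(\mathcal V,\mathcal Z).
\]
\end{theo}

\section{Asymptotics for bounded coefficients}\label{sec:4}

\subsection{Discussion of the estimator and notation}

Without Assumption \ref{assH}, the sign of a jump of $X$ may depend on the Brownian increment of $Y$ just before it. In a long gap of $\Pi_2$ this looks like a co-jump, while the compensator of such jumps looks like a covolatility of the opposite sign. To see the difference, both gaps have to be short. The heuristic count becomes $a^{-r}(na^2)^4=1$ and suggests the rate
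\[
\beta_n=n^{-\frac{4(2-r)}{8-r}} .
\]
An estimator must now cancel the movement of $Z$ next to a jump, since this movement need not average out.

In this section let $\eps=n^{-1/2}\vee\beta_n$. Put $t_n=L^2/n$ and $\psi(x)=k(x)-k(2x)$. For $\rho_1,\rho_2\in2^{\mathbb Z}\cap(0,2A]$ define
\[
G(x,y)=xy\,\psi(x/\rho_1)\,\psi(y/\rho_2),\qquad\rho=\rho_1\wedge\rho_2,\qquad R=\rho_1\vee\rho_2 .
\]
These functions add up to $xy$ on $[-A,A]^2$. We retain $G$ if $\rho R^{1-r}\ge L^2\eps$, and attach to it the two windows
\[
\tau=(\eps\rho R^{r-1})\wedge t_n,\qquad\theta=(\eps^2R^{2r-2})\wedge t_n .
\]
Let $\omega_s(I)=1_{\{|I|\le s\}}/\PP(\ell^{(1)}\le s)$ and $\omega_s(J)=1_{\{|J|\le s\}}/\PP(\ell^{(2)}\le s)$. For overlapping gaps write $z=(X(I),Y(J))$. If $\tau<t_n$, put
\begin{equation}\label{reg1}
S_G(I,J)=\big[\omega_\theta(I)\omega_\tau(J)+\omega_\tau(I)\omega_\theta(J)-\omega_\tau(I)\omega_\tau(J)\big]\,G(z).
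\end{equation}
The bracket is a combination in the manner of \citet{S63}. It never requires both gaps to be shorter than $\theta$. If $\tau=t_n$, put
\begin{equation}\label{reg2}
S_G(I,J)=G(z)-\omega_\theta(I)\,\partial_xG(z)\,X^\pm(I)-\omega_\theta(J)\,\partial_yG(z)\,Y^\pm(J).
\end{equation}
Here $X^\pm(I)$ is the sum of the increments of $X$ over the two gaps adjacent to $I$, replaced by zero if its modulus exceeds $\rho$, and $Y^\pm(J)$ is defined likewise. Finally,
\[
\tilde D_n=\sum_{G\text{ retained}}\ \sum_{I\cap J\ne\emptyset}S_G(I,J),\qquad\tilde C_n=\HY_n(Z)-\tilde D_n ,
\]
where terms involving a gap not contained in $[0,1]$ are omitted.

\subsection{Asymptotic theory}

\begin{theo}\label{theo3}
There is a constant $K$ such that $\tilde C_n$ attains the rate $(n^{-1/2}\vee\beta_n)(\log n)^K$ on $\cB(r,A)$. The rate $n^{-1/2}\vee(\beta_n/\log n)$ is a lower bound on $\cB(r,A)$.
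\end{theo}

\begin{exa}
The minimax rates are $n^{-e+o(1)}$ with the following exponents $e$.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|ccc|}\hline
Sampling and class & $e$ & $r=8/7$ & $r=6/5$ & $r=3/2$\\ \hline
equidistant, $\cB$ or $\cH$ (known) & $\frac{2-r}2$ & $3/7$ & $2/5$ & $1/4$\\
independent Poisson, $\cB$ & $\frac12\wedge\frac{4(2-r)}{8-r}$ & $1/2$ & $8/17$ & $4/13$\\
independent Poisson, $\cH$ & $\frac12\wedge\frac{3(2-r)}{6-r}$ & $1/2$ & $1/2$ & $1/3$\\ \hline
\end{tabular}
\end{center}
In particular, Theorem \ref{theo1} fails without Assumption \ref{assH} for every $r>8/7$.\qed
\end{exa}

\begin{rem}
Theorem \ref{theo3} determines the exponent but not the logarithmic factor, and we do not address adaptation to $r$. Both estimators use the shortest gaps of the Poisson clocks. They are not designed for noisy prices or rounded time stamps.\qed
\end{rem}

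\section*{Appendix}
\appendix

\section{Preliminaries and some notation}\label{appA}

Constants $K$ depend only on $r,A,\lambda_1,\lambda_2$ and $k$. All $O_p$ statements are uniform on the class considered, and $n$ is large. We write $x\lesssim y$ for $x\le KL^Ky$, $[x]_u$ for $|x|\wedge u$, and $\|\cdot\|$ for the $L^2$ norm. Let $\Omega_n$ be the event that all gaps meeting $[0,1]$ are shorter than $t_n/3$, where $t_n=L^2/n$. Then $\PP(\Omega_n)\to1$.

Put $Z^c=\int\sigma\,dW$ and $Z^d=Z-Z_0-Z^c$. For a deterministic interval $H\subset[0,1]$ of length at most $t$, the Burkholder--Davis--Gundy inequality and the exponential martingale inequality give
\begin{equation}\label{std}
\E|Z(H)|^2\le Kt,\qquad\E|Z^d(H)|^r\le Kt,\qquad\PP(|Z^c(H)|\ge x)\le4e^{-x^2/(4At)} .
\end{equation}
Suppose that $1/n\le x\le1$ and $t\le x^2/(128AL)$. Then
\[
\E\big[|Z^c(H)|;\,|Z^c(H)|\ge x/2\big]\le K\sqrt t\,e^{-x^2/(32At)}\le K(t/x)\,n^{-2},
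\]
and consequently
\begin{equation}\label{tail}
\E\big[|Z(H)|;\,|Z(H)|\ge x\big]\le Kt\,x^{1-r}.
\end{equation}

For a gap $I$ write $t=|I|$ and $T=|\hat I|$. Let $s_I$ be the left endpoint of $\hat I$, and $N_I$ the number of gaps of $\Pi_1$ that meet $\hat I$. Let $(\ell,\hat\ell,N)$ be the values of $(t,T,N_I)$ for the gap around a fixed time. Given that gap, $\hat I\setminus I$ consists of two intervals with independent exponential lengths, and $\Pi_1$ is Poisson outside its closure. So $(n(\hat\ell-\ell),N)$ is independent of $\ell$, has all moments, and has a law that does not depend on $n$.

\begin{lem}\label{lemsum}
For fixed observation times, let $\zeta_I$ be $\f_{s_I+T}$-measurable with
\[
\E\big|\E[\zeta_I|\f_{s_I}]\big|\le t\,B(t,T),\qquad\E\zeta_I^2\le t\,V(t,T).
\]
Then, unconditionally, $\E|\sum_I\zeta_I|\le\E B(\ell,\hat\ell)+(\E[NV(\ell,\hat\ell)])^{1/2}$.
\end{lem}

\begin{proof}
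The conditionally centred variables for $I$ and $I'$ are orthogonal unless $\hat I$ meets $\hat I'$, that is, unless $I'$ meets $\hat I$. Their sum thus has second moment at most $\sum_IN_I\E\zeta_I^2$. Now write a sum $\sum_I|I|g_I$ as an integral over time and use stationarity.
\end{proof}

Take $\zeta_I=X(I)Y(\hat I)-[X,Y](I)$. Integration by parts gives
\[
\zeta_I=\int_I(Y_{s-}-Y_{s_I})\,dX_s+\int_{\hat I}X\big(I\cap(-\infty,s)\big)\,dY_s .
\]
So the lemma applies with $B=KT/\sqrt t$ and $V=KT$, and this proves \eqref{HYrate}.

For the lower bounds it suffices to construct processes in the class with some constant $K$ in place of $A$, because we may multiply them by a small number. The bound $n^{-1/2}$ is classical. Take planar Brownian motions with correlation $\pm c_0n^{-1/2}$ and reveal both components on $\Pi_1\cup\Pi_2$. The Kullback--Leibler divergence is then at most $Kc_0^2$.

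\section{Proof of Theorem \ref{theo1}}

By \eqref{HYrate} applied to $Z^c$, the theorem follows from the next two propositions.

\begin{prop}\label{propup}
With $\eps$ as in Section \ref{sec:3}, we have $\hat C_n-\HY_n(Z^c)=O_p(\eps)$ on $\cH(r,A)$.
\end{prop}

\begin{prop}\label{proplow}
The rate $\alpha_n$ is a lower bound on the L\'evy processes in $\cH(r,A)$.
\end{prop}

\begin{proof}[Proof of Proposition \ref{propup}]
Put $p=2-r\in(0,1)$ and $\bM=1+M$. The definitions give
\begin{equation}\label{par}
\begin{gathered}
\eps=a^p,\qquad v=a^{2p/3},\qquad L^2n^{-3}\le a^{4+p},\qquad n^{-1}\le a\le n^{-1/2},\\
128AL\,t\le u(t)^2\wedge\eps\,u(t)^r .
\end{gathered}
\end{equation}
Moreover $u(t_n)^r=128ALt_n/\eps\lesssim a^{2r/3}$. Hence $u(t_n)\le v\le1$. For $T\le t_n$ we may therefore use \eqref{tail} both with $(t,u(t))$ and with $(T,v)$.

For $t>h$, the density of $\ell$ multiplied by $(1+nt)^2\bM(t)^2$ is at most $K(nt)^{-2}/t$. Since $nh\le1$ and $2/r<2$, we obtain
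\begin{equation}\label{mom}
\E\big[(1+n\ell)^2\bM(\ell)^2u(\ell)^j\big]\le K(nh)^{-2}a^j\quad(0\le j\le2),\qquad\E\bM(\ell)\le KL .
\end{equation}
The second bound comes from $\E M(\ell)=\int_h^\infty\PP(\ell>t)(rt)^{-1}dt$. By \eqref{par}, the case $j=p$ gives
\begin{equation}\label{crit}
n^{-1}\,\E\big[(1+n\ell)^2\bM(\ell)^2u(\ell)^p\big]\le KL^2n^{-3}a^{p-4}\le K\eps^2 .
\end{equation}

For a gap $I$ we drop the argument $t$ from $u$, $\bM$ and $f$. Put
\[
F(x,y)=f(x)\varphi(y),\qquad w=\big(X^c(I),Y^c(\hat I)\big),\qquad d=\big(X^d(I),Y^d(\hat I)\big).
\]
Note that $f(x)=x$ for $|x|\le u$, that $f(x)=0$ for $|x|\ge2u$, and that $|f^{(j)}|\le K\bM u^{1-j}$. The summand of $\hat C_n$ is $F(w+d)=F(w)+\Lambda_I+\zeta_I$, where
\[
\Lambda_I=\int_I\!\int F(\delta(s,z))\,\nu(dz)\,ds,\qquad\zeta_I=\Psi-\Lambda_I,\qquad\Psi=F(w+d)-F(w).
\]
By \eqref{std} and \eqref{par}, $F(w)=w_1w_2$ for all $I$ with probability tending to one. It remains to show that $\sum\Lambda_I$ and $\sum\zeta_I$ are $O_p(\eps)$.

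\medskip\noindent$\bullet$ \emph{The sum of the $\Lambda_I$.}
We have $|F(z)|\le K\bM[z]_u|z|$, and so
\begin{equation}\label{Lam}
|\Lambda_I|\le K\bM t\,(u\wedge1)^p .
\end{equation}
Set $\delta=0$ outside $[0,1]$ and extend the sum to all gaps. This adds $O_p(1)$ terms of size $O_p(1/n)$. Condition on the coefficients. By \eqref{calib}, the extended sum has mean
\[
\int_0^1\!\!\int\delta_1\,k(\delta_1/a)\,\varphi(\delta_2)\,d\nu\,ds,
\]
which is at most $Ka^p=K\eps$ in modulus.

For the variance we use the Poincar\'e inequality \citep[Theorem 18.7]{LP17}. It bounds the variance of a square integrable functional of $\Pi_1$ by $n\lambda_1\int\E(\nabla_s)^2ds$, where $\nabla_s$ is the change caused by adding a point at $s$. An added point replaces one gap by two. With the Mecke formula, the variance is thus at most $3\,\E\sum_I(2+n\lambda_1|I|)\Lambda_I^2$. This is at most $K\eps^2$ by \eqref{Lam} and \eqref{crit}.

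\medskip\noindent$\bullet$ \emph{The mean of $\zeta_I$ for a L\'evy process.}
In this step and the next two, the observation times are fixed and $T\le t_n$. Let $Z\in\cB(r,A)$ be a L\'evy process with $Z_0=0$. Write its generator as $\cA=\cD+\cJ$, where $\cD$ is the second order part. Let $Y'$ be an independent copy of $Y$, and put $e(s,s')=\E f(X_s)\varphi(Y_s+Y'_{s'})$. Then $\E F(w+d)=e(t,T-t)$ and $e(0,\cdot)=0$. Therefore
\begin{equation}\label{dynkin}
\E F(w+d)=t\,\cA F(0)+\int_0^t(t-s)\,\E\cA^2F(Z_s)\,ds+\int_0^t\!\!\int_0^{T-t}\partial_s\partial_{s'}e\ ds'\,ds .
\end{equation}

Since $u\le v$, the derivatives of $F$ of order $j$ are bounded by $K\bM u^{2-j}(1+|y|/u)$. Applying $\cD$ multiplies bounds of this form by $Ku^{-2}$. Applying $\cJ$ multiplies them by
\[
K\Big(u^{-1}+\int\big(|\delta/u|^2\wedge|\delta/u|\big)\,d\nu\Big)\le Ku^{-r}.
\]
Also $\cD^2F(z)=0$ for $|z|<u$. Hence
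\[
|\cA^2F(z)|\le K\bM\big(u^{-r}(1+|y|/u)+u^{-3}|z|1_{\{|z|\ge u\}}\big).
\]
By \eqref{std}, \eqref{tail} and $t\le u^2$, it follows that $|\E\cA^2F(Z_s)|\le K\bM u^{-r}$.

Next put $\chi=\cA\varphi$. Then $\partial_s\partial_{s'}e$ is the expectation, at $(x,y)=(X_s,Y_s+Y'_{s'})$, of
\[
\chi\,\cA f+f\,\cA\chi+c^{12}f'\chi'+\int\big(f(x+\delta_1)-f(x)\big)\big(\chi(y+\delta_2)-\chi(y)\big)\,d\nu .
\]
Arguing as above,
\begin{gather*}
|\cA f|\le K\bM\big(u^{1-r}+u^{-1}1_{\{|x|\ge u\}}\big),\qquad|\chi^{(j)}|\le Kv^{-j}\big(v^{1-r}+v^{-1}1_{\{|y|\ge v\}}\big),\\
|\cA\chi|\le K\big(v^{-1-r}+v^{-3}1_{\{|y|\ge v\}}\big).
\end{gather*}
By \eqref{tail}, the two indicators have expectations at most $Ku^p$ and $Kv^p$. So the first of the four terms contributes at most $K\bM u^{1-r}/v$. Each of the others contributes at most $K\bM v^{-r}\le K\bM u^{1-r}/v$.

We have $\cA F(0)=c^{12}+\int F(\delta)\,d\nu$. Subtracting \eqref{dynkin} for $Z^c$ from \eqref{dynkin} for $Z$ gives
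\begin{equation}\label{levybias}
|\E\zeta_I|\le K\bM t\,\big(tu^{-r}+Tu^{1-r}/v\big).
\end{equation}

\medskip\noindent$\bullet$ \emph{Second moments for a L\'evy process.}
Here $w$ and $d$ are independent. From \eqref{std} and \eqref{tail},
\[
\E[d_1]_u^2\le Ktu^p,\qquad\E[d_2]_v^2\le KTv^p,\qquad\E f(w_1)^2\le Kt\,(1+\bM^2u^p).
\]
Further, $|\varphi(w_2+d_2)|\le K(|w_2|+|Y^d(\hat I\setminus I)|+[Y^d(I)]_v)$, and the first two terms are independent of $d_1$. Thus
\[
\E\big([d_1]_u^2\,\varphi(w_2+d_2)^2\big)\le Kt\,(Tu^p+u^2v^p).
\]
Write
\[
\Psi=\big(f(w_1+d_1)-f(w_1)\big)\varphi(w_2+d_2)+f(w_1)\big(\varphi(w_2+d_2)-\varphi(w_2)\big),
\]
and decompose $\Gamma=\nabla F(w+d)-\nabla F(w)$ in the same way. Increments of $f^{(j)}$ are at most $K\bM u^{-j}[d_1]_u$, and increments of $\varphi^{(j)}$ are at most $Kv^{-j}[d_2]_v$. Using $T\le v^2$, we get
\begin{equation}\label{levyvar}
\begin{gathered}
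\E\Psi^2\le Kt\,\big(\bM^2(Tu^p+u^2v^p)+Tv^p\big),\\
\|\Gamma_1\|\le K\bM\big(\sqrt{tT}\,u^{-r/2}+\sqrt{Tv^p}\big),\qquad\|\Gamma_2\|\le K\bM\sqrt{tv^p}.
\end{gathered}
\end{equation}

\medskip\noindent$\bullet$ \emph{Freezing the coefficients.}
Now let $Z\in\cH(r,A)$. Mark with a tilde the quantities obtained by freezing $b,\sigma,\delta$ at time $s_I$. Given $\f_{s_I}$, they satisfy \eqref{levybias} and \eqref{levyvar}. Put $\Delta_i=|w_i-\tilde w_i|+|d_i-\tilde d_i|$. Assumption \ref{assH} gives $\|\Delta_1\|\le K\sqrt{tT}$ and $\|\Delta_2\|\le KT$. By Taylor's formula,
\begin{gather}
|\Psi-\tilde\Psi|\le K\bM(v\Delta_1+u\Delta_2),\label{lip}\\
\big|\Psi-\tilde\Psi-\tilde\Gamma\cdot(w+d-\tilde w-\tilde d)-\nabla F(\tilde w)\cdot(d-\tilde d)\big|\le K\bM\Big(\frac vu\Delta_1^2+\frac uv\Delta_2^2\Big).\label{tay}
\end{gather}
By \eqref{levyvar}, the term with $\tilde\Gamma$ has $L^1$ norm at most
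\begin{equation}\label{first}
K\bM\big(tTu^{-r/2}+\sqrt t\,Tv^{p/2}\big).
\end{equation}
Given $\f_{s_I}$, the vector $\nabla F(\tilde w)$ is a bounded functional of $W$. By martingale representation it is orthogonal to integrals with respect to $\tilde\mu$. So only the drift in $d-\tilde d$ enters the conditional mean of $\nabla F(\tilde w)\cdot(d-\tilde d)$. Its contribution is at most $K\bM(tT+\sqrt t\,T^{3/2})$ in $L^1$. Also $|\nabla F(z)|\le K\bM[z]_v$ and $\int[\delta]_v^2\,d\nu\le Av^p$, so the Cauchy--Schwarz inequality gives $\E|\Lambda_I-\tilde\Lambda_I|\le K\bM t\sqrt{Tv^p}$. Both of these bounds are dominated by \eqref{first}.

Collect \eqref{Lam} and \eqref{levybias}--\eqref{first}, and note that $v^2\le u^p$. Lemma \ref{lemsum} then applies to $\zeta_I1_{\{T\le t_n\}}$, with $B=V=0$ for $T>t_n$ and otherwise
\begin{align*}
B&=K\bM\Big(\frac t{u^r}+\frac{Tu^{1-r}}v+\frac T{u^{r/2}}+\frac{Tv^{p/2}}{\sqrt t}+\frac{Tv}u+\frac{T^2u}{tv}\Big),\\
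V&=K\bM^2\Big(Tu^p+u^2v^p+\frac{T^2u^2}t\Big)+KTv^p .
\end{align*}

\medskip\noindent$\bullet$ \emph{Summation.}
The first term of $B$ has expectation at most $K\eps$, by \eqref{par} and \eqref{mom}. For the other five, use $T\le t_n\lesssim a^{(4+p)/3}$ and $u\ge a$, together with
\[
\E\big[\bM(\ell)\ell^{-1/2}\big]+\E\big[\bM(\ell)u(\ell)/\ell\big]\lesssim1/a .
\]
This last bound holds because $t^{-1/2}$ and $u(t)/t$ decrease, $\bM=1$ on $(0,h]$, and $\E\ell^{-1}\le K/h$. Up to powers of $L$, the five expectations are at most $a$ raised to the powers
\[
\frac{1+2p}3,\qquad\frac{2+5p}6,\qquad\frac{1+p+p^2}3,\qquad\frac{1+3p}3,\qquad\frac53 .
\]
Each of these exceeds $p$, because $p<1$. Hence $\E B(\ell,\hat\ell)\le K\eps$.

In $\E[NV(\ell,\hat\ell)]$, the first term is at most $K\eps^2$ by \eqref{crit}. The second is at most
\[
K(nh)^{-2}a^2v^p\lesssim a^{2(1+p+p^2)/3},
\]
which is $o(\eps^2)$. For $t>h$ we have $Tu^r/t\le KLt_n/\eps\le1$, so the third term is dominated by the first. For $t\le h$ it contributes at most $Kt_n^2a^2n=o(\eps^2)$. The last term contributes at most $Kv^p/n=o(\eps^2)$. As $T\le t_n$ for all $I$ on $\Omega_n$, we conclude that $\sum\zeta_I=O_p(\eps)$.
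\end{proof}

\begin{proof}[Proof of Proposition \ref{proplow}]
In this proof let $a=(L^2/n^3)^{1/(6-r)}$, $\gamma=c_0a^{-r}$ and $\eps=\gamma a^2=c_0\alpha_n$, with a small $c_0\in(0,1)$. Both $\eps$ and $na^2$ decay like powers of $n$. Fix $\eta=\eta(r)>0$ such that $n^\eta L^3(\alpha_n+na^2)\to0$, and put $h=a^2/(\eta L)$.

For $|\vartheta|\le1$ let $Z=U+V^\vartheta$, with independent L\'evy processes $U$ and $V^\vartheta$. The two components of $U$ are independent. Each is a standard Brownian motion plus jumps of sizes $a$ and $-a$, both at rate $\gamma/2$. The Brownian part of $V^\vartheta$ has unit variances and covariance $-\vartheta\eps$. For $i,j\in\{\pm1\}$, $V^\vartheta$ jumps by $(ia,ja)$ at rate $\gamma(1+\vartheta ij)/4$. Then $Z\in\cH(r,K)$ and $C=-\vartheta\eps$. It suffices to show that the laws of the data for $\vartheta=\pm1$ are eventually within total variation distance $1/2$.

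\medskip\noindent$\bullet$ \emph{A bound for fixed observation times.}
Add observations at $0$ and $1$, and cut the outer gaps there. Call a nonempty $I\cap J$ a cell, and call it tiny if $|I|\vee|J|\le h$. Delete the jumps of $V^\vartheta$ in tiny cells. The cost of this modification is bounded below.

Let $g$ be a smooth, compactly supported function of all increments $X(I),Y(J)$, with $|g|\le1$. Put $\nabla_Ig=\frac12[g(\cdot+a\mathbf e_I)-g(\cdot-a\mathbf e_I)]$, where $\mathbf e_I$ is the unit vector of the coordinate $I$. The characteristic exponent of the vector of increments is affine in $\vartheta$. Fourier inversion gives
\[
\frac d{d\vartheta}\E_\vartheta g=\gamma\sum_{I,J}|I\cap J|\ \E_\vartheta\big[1_{\{\text{not tiny}\}}\nabla_I\nabla_Jg-a^2\partial_I\partial_Jg\big].
\]
Let $G_I$ be the Brownian increment of $U^{(1)}$ on $I$, and $N_I^\pm$ its numbers of positive and negative jumps there. With $t=|I|$ and $q=a^2/t$ put
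\[
Q_I=\frac{aG_I}t,\qquad P_I=\begin{cases}e^{-q/2}\sinh Q_I,&t>h,\\(N_I^+-N_I^-)/(\gamma t),&t\le h.\end{cases}
\]
Define $P_J,Q_J$ from $U^{(2)}$ in the same way. The Gaussian shift formula and the Poisson identity $\E[N\phi(N)]=\E N\,\E\phi(N+1)$ show that, inside an expectation, $\nabla_I$ acts as multiplication by $P_I$ and $a\partial_I$ as multiplication by $Q_I$. The derivative therefore equals $\E_\vartheta[g\sum\xi_{IJ}]$, where
\[
\xi_{IJ}=\gamma\,|I\cap J|\,\big(1_{\{\text{not tiny}\}}P_IP_J-Q_IQ_J\big).
\]
The pairs $(P,Q)$ are centred and independent across gaps, so the $\xi_{IJ}$ are orthogonal. The total variation distance for the modified processes is thus at most $\mathcal I^{1/2}$, with $\mathcal I=\sum\E\xi_{IJ}^2$.

Let $m(t)=\E(P_I-Q_I)^2$. For $t\le h$ we have $m(t)=(\gamma t)^{-1}+q\le2/(\gamma t)$. For $t>h$ we have $\E P_I^2=\sinh q$ and $m(t)=\sinh q-q\le q^3n^\eta$. Put $m'(t)=q+1_{\{t>h\}}\sinh q$. If $|J|>h$, write
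\[
P_IP_J-Q_IQ_J=(P_I-Q_I)P_J+Q_I(P_J-Q_J),
\]
and argue symmetrically if $|I|>h$. For cells that are not tiny this gives
\[
\E\xi_{IJ}^2\le2\gamma^2|I\cap J|^2\big(m(|I|)\,m'(|J|)+m'(|I|)\,m(|J|)\big).
\]
For tiny cells, $\E\xi_{IJ}^2\le\eps^2|I\cap J|/|I|$.

\medskip\noindent$\bullet$ \emph{Averaging over the observation times.}
Only $O_p(1)$ cells involve a cut gap, and their gaps are of exact order $1/n$ in probability. They contribute $O_p(\eps^2)$ to $\mathcal I$, and with probability tending to one none of them is tiny. The other tiny cells have expected total length at most $K(nh)^4$. So a jump is deleted with probability at most
\[
K\gamma(nh)^4+o(1)\le KL^2na^2+o(1)\to0 .
\]
The expected contribution of these cells to $\mathcal I$ is at most $K\eps^2n^4h^3\le K\eps L^2na^2\to0$. By the choice of $\eta$, for either clock,
\[
\E[\ell\,m(\ell)]\le K\frac{(nh)^2}\gamma+Kn^{2+\eta}a^6L\le K\frac{(nh)^2}\gamma,\qquad
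\E m'(\ell)\le Kna^2+K\frac{n^{2+\eta}a^6}h\le Kna^2 .
\]
Write the sum over the remaining cells as an integral over time, and use $|I\cap J|\le|I|\wedge|J|$ and the independence of the clocks. Its expectation is at most $K\gamma(nh)^2na^2=Kc_0/\eta^2$. A small $c_0$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{theo2}}

For $\vartheta\in\R$ the process $Z^c+\vartheta Z^d$ satisfies (BV). By bilinearity, its normalized Hayashi--Yoshida error is a polynomial $E_0^n+\vartheta E_1^n+\vartheta^2E_2^n$, and by \eqref{BV} it converges stably to $\mathcal V+\vartheta\mathcal Z$. Applying \eqref{BV} to $Z^d$ shows that $E_2^n\to0$ in probability. So $(E_0^n,E_1^n)$ is tight, and the Cram\'er--Wold device gives $(E_0^n,E_1^n)\to(\mathcal V,\mathcal Z)$ stably.

For $r<6/5$ we have $\eps=o(n^{-1/2})$. Proposition \ref{propup} then yields $\sqrt n(\hat C_n-C)=E_0^n+o_p(1)$ and $\sqrt n(\hat D_n-D)=E_1^n+o_p(1)$.\qed

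\section{Proof of Theorem \ref{theo3}}

In view of \eqref{HYrate} and the end of Appendix \ref{appA}, two claims remain.

\begin{prop}\label{propup2}
With $\eps=n^{-1/2}\vee\beta_n$, we have $\tilde D_n-D=O_p(\eps L^K)$ on $\cB(r,A)$.
\end{prop}

\begin{prop}\label{proplow2}
The rate $\beta_n/L$ is a lower bound on $\cB(r,A)$.
\end{prop}

\begin{proof}[Proof of Proposition \ref{propup2}]
Extend $Z$ by constants outside $[0,1]$, and put $a=\eps^{1/(2-r)}\ge n^{-4/(8-r)}$. On the support of a discarded $G$ we have $|xy|\le4\rho R\le KL^2\eps|(x,y)|^r$. Since $\psi\ge0$, the discarded functions together contribute at most $KL^2\eps$ to $D$ in $L^1$.

A retained $G$ satisfies $\rho\ge a$ and $\theta\le\tau\le\rho^2/L^2$. There are $O(L^2)$ of them. It suffices to show for each that $\sum S_G(I,J)-\sum_sG(\Delta Z_s)$ has $L^1$ norm $\lesssim\eps$ on a common event whose probability tends to one. The derivatives of $G$ of order $j$ are bounded by $KR\rho^{1-j}$.

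Let $\cS\subset\cS'$ be the sets of times at which $|\Delta Z|$ exceeds $R/L^2$ and $\rho/L^2$, respectively. Their counting processes have intensities $\lesssim R^{-r}$ and $\lesssim\rho^{-r}$. For fixed $0\le x\le x'$,
\begin{equation}\label{osc}
\E\sum_{s\in\cS}\Big(\operatorname{osc}\big(Z;[s-x',s-x)\big)^2+\operatorname{osc}\big(Z;[s+x,s+x']\big)^2\Big)\lesssim R^{-r}(x'-x),
\end{equation}
where osc denotes the oscillation. The first term is predictable, so the compensation formula applies to it. For the second, condition on the past at each time of $\cS$. Doob's inequality then gives both bounds.

\medskip\noindent$\bullet$ \emph{Large increments contain jumps.}
Let $\rho'\in\{\rho,R\}$, and remove from $Z$ the jumps larger than $\rho'/L^2$. Over a time $\tau$, the drift of what remains is at most $K\tau(\rho'/L^2)^{1-r}=o(\rho')$. For the martingale part we use Bernstein's inequality \citep{G95}: a real martingale starting at zero, with jumps bounded by $y$ and predictable variation bounded by $y'$, reaches modulus $x$ with probability at most $2\exp(-x^2/(2y'+2xy))$. On a window of length $2\tau$, the martingale part thus oscillates by more than $\rho'/4$ with probability at most $4e^{-L^2/K}$.

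Polynomially many windows cover all cases. So, with probability tending to one and for all retained $G$, every interval $H$ with $|H|\le\tau$ and $|Z(H)|\ge\rho'/2$ contains a jump larger than $\rho'/L^2$. We work on the intersection of this event with $\Omega_n$. There, $S_G(I,J)\ne0$ implies that both gaps have length at most $\tau$, that both contain a time of $\cS'$, and that one of them contains a time of $\cS$.

\medskip\noindent$\bullet$ \emph{Jumps that are not isolated.}
Call $s\in\cS$ isolated if $[s-5\tau,s+5\tau]$ lies in $[0,1]$ and contains no other time of $\cS'$. Let $I_s,J_s$ be the gaps containing $s$. A nonzero term either belongs to $(I_s,J_s)$ with $s$ isolated, or it belongs to $(I_s,J_{s'})$ or $(I_{s'},J_s)$, where $s\in\cS$ is not isolated, $s'\in\cS'$ and $|s-s'|\le2\tau$.

By the intensity bounds, the expected number of such pairs $(s,s')$, including those with $s=s'$, is $\lesssim R^{-r}\rho^{-r}\tau$. Each of their terms is bounded by $K\rho R$ times a sum of three weights, and given $Z$ each weight has mean one. Their total $L^1$ norm is therefore
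\[
\lesssim(\rho R)^{1-r}\tau\le\eps\rho^{2-r}\lesssim\eps .
\]
The same bound holds for the sum of $|G(\Delta Z_s)|$ over the times $s\in\cS$ that are not isolated. Outside $\cS$ we have $G(\Delta Z_s)=0$.

\medskip\noindent$\bullet$ \emph{Linearization at isolated jumps.}
For isolated $s$ put $\xi=(X(I_s),Y(J_s))-\Delta Z_s$. Obtain $S_s$ from $S_G(I_s,J_s)$ by replacing $G(z)$ with $G(\Delta Z_s)+\nabla G(\Delta Z_s)\cdot\xi$, and $\nabla G(z)$ with $\nabla G(\Delta Z_s)$. Also drop the cut-off in $X^\pm$ and $Y^\pm$, which is inactive on our event. The error is at most $KR/\rho$ times the weights times the squared oscillations of $Z$ on $[s-2\tau,s)$ and $[s,s+2\tau]$. By \eqref{osc}, the total error is $\lesssim R^{1-r}\tau/\rho\le\eps$.

On $\Omega_n$, the value of $S_s$ depends on the clocks only through $[s-2\tau,s+2\tau]$. These windows are disjoint for isolated jumps. Outside its own window, let each $S_s$ use a fresh independent copy of the clocks. This changes nothing on $\Omega_n$ and makes the $S_s$ independent given $Z$. We now bound their conditional means and variances, with no restriction to an event.

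\medskip\noindent$\bullet$ \emph{The case \eqref{reg1}.}
The bracket in \eqref{reg1} averages to $\omega_\theta(I_s)$ over $\Pi_2$, and to $\omega_\theta(J_s)$ over $\Pi_1$. Hence
\[
\E[S_s|Z]-G(\Delta Z_s)=\partial_xG(\Delta Z_s)\,\E[\omega_\theta(I_s)\xi_1|Z]+\partial_yG(\Delta Z_s)\,\E[\omega_\theta(J_s)\xi_2|Z].
\]
By \eqref{osc} and the Cauchy--Schwarz inequality, these differences sum to $\lesssim R^{1-r}\sqrt\theta\le\eps$ in $L^1$. The second moment of the bracket is $\lesssim(n\theta)^{-2}(n\tau)^{-2}$, and $\tau\le\rho^2$. So the conditional variances have expected sum
\[
\lesssim\frac{\rho^2R^{2-r}}{n^4\theta^2\tau^2}=\frac{R^{8-7r}}{n^4\eps^6}\lesssim\frac{1\vee\eps^8a^{r-8}}{n^4\eps^6}\le\eps^2 .
\]
Here we used $a\le R\le2A$, $\eps\ge n^{-1/2}$ and $a^{r-8}\le n^4$.

\medskip\noindent$\bullet$ \emph{The case \eqref{reg2}.}
Write $I_s=(s-E_1,s+E_2]$, and let $E_3,E_4$ be the lengths of its left and right neighbours. The $E_i$ are i.i.d.\ exponential. The weight $\omega=\omega_\theta(I_s)$ has mean one and depends only on $E_1+E_2$. Thus
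\[
\E[\xi_1|Z]=\E[\omega\xi_1'|Z],\qquad\xi_1'=(X_{s-}-X_{s-E_3})+(X_{s+E_4}-X_s).
\]
The difference $\xi_1'-X^\pm(I_s)$ consists of four increments over intervals of length $E_1$ or $E_2$, none of which contains the jump at $s$. These lengths are at most $\theta$ when $\omega\ne0$. The same holds for $Y$. Applying \eqref{osc} for fixed values of the $E_i$, the total conditional bias is again $\lesssim R^{1-r}\sqrt\theta\le\eps$.

In the same way, the second moments of $S_s-G(\Delta Z_s)$ have expected sum
\[
\lesssim\frac{R^{2-r}}n\Big(1+\frac1{(n\theta)^2}\Big)\lesssim\frac1n+\frac{R^{6-5r}}{n^3\eps^4}\lesssim\frac1n+\frac{1\vee\eps^6a^{r-6}}{n^3\eps^4}\lesssim\eps^2,
\]
because $a^{r-6}\le n^{4(6-r)/(8-r)}\le n^3$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{proplow2}]
In this proof let $a=(n^4L^3)^{-1/(8-r)}$, $\eps=a^{2-r}\ge\beta_n/L$ and $\theta=2a^2$. Note that $n\theta\to0$.

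\medskip\noindent$\bullet$ \emph{One block.}
We define processes on $[0,2]$ from independent ingredients, and denote terminal values by a bar. Let $B'$ be a Brownian motion stopped at time $1$ or on leaving $(-1,1)$, whichever comes first, and put $m=\E\bar B'^2\in(0,1]$.

The processes $B$ and $N$ vanish on $[0,1]$. From time $1$ on, $B$ runs as a Brownian motion and $N$ jumps by $\pm1$, each at rate $\eps/2$. Both are stopped at the first jump of $N$, or when $B$ leaves $(-1,1)$, or at time $2$. Then $\langle N\rangle=\eps\langle B\rangle$. So the martingale $M=N-\eps B$ is orthogonal to $B+N$.

Let $\iota,\iota'$ be fair signs. Choose a pair of paths $(x,y)$ and a number $\kappa$ from one of the following rows, each with probability $1/4$:
\[
\begin{array}{c|ccc}
&x&y&4\kappa\\ \hline
1&B+N&\iota B+\iota'N&m\eps\iota\\
2&B+N&\iota B+\iota'N&-m\iota'|\bar N|\\
3&B+N&B'&\bar B'\bar M\\
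4&B'&B+N&\bar B'\bar M
\end{array}
\]
Tilting the law by $\kappa$ will produce covolatility in row 1, co-jumps of the opposite sign in row 2, and lagged dependence in rows 3 and 4. We have $|x|,|y|\le2$, $|\kappa|\le1/2$ and $\E\kappa^2\le K\eps$. The law of $(x,y,\kappa)$ is invariant under each of the maps
\begin{equation}\label{sym}
(x,y,\kappa)\mapsto(y,x,\kappa),\qquad(x,y,\kappa)\mapsto(x,-y,-\kappa),\qquad(x,y,\kappa)\mapsto(-x,y,-\kappa).
\end{equation}
For a bounded functional $\Phi$ of the path, the four rows give
\[
16\,\E[\kappa\,\Phi(x)\,\bar y]=m\,\E\big[(\eps\bar B-\bar N+\bar M)\,\Phi(B+N)\big]+\E[\bar B'\Phi(B')]\ \E[\bar M(\bar B+\bar N)].
\]
Both terms vanish. By symmetry,
\begin{equation}\label{regr}
\E[\kappa\,\Phi(x)\,\bar y]=\E[\kappa\,\bar x\,\Phi(y)]=0 .
\end{equation}

\medskip\noindent$\bullet$ \emph{The two hypotheses.}
Place $\lfloor1/(3\theta)\rfloor$ adjacent blocks $(s_j,s_j+\theta]$ in $[1/3,2/3]$. Under $\PP_0$, take independent copies $(x_j,y_j,\kappa_j)$, fair $\{0,1\}$-valued switches $e_j,e_j'$, and a standard planar Brownian motion $W$, all independent. Extend the paths by constants and put
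\[
Z_s=W_s+a\sum_j(e_jx_j,\ e_j'y_j)\big((s-s_j)/a^2\big),\qquad\frac{d\PP_\vartheta}{d\PP_0}=\prod_j(1+\vartheta e_je_j'\kappa_j),\quad|\vartheta|\le1 .
\]

We check that, under $\PP_\vartheta$, $Z$ has the law of a process in $\cB(r,K)$. The blocks remain independent. Reveal the row and the switches at the start of each block. In rows 1 and 2, the tilt has the same effect on the law of the paths as a change in the law of $\iota$ or $\iota'$ alone, and these signs can be revealed at the start too. In rows 3 and 4, the density process $1+\vartheta\bar B'M/4$ equals one on $[0,1]$, stays in $[1/2,3/2]$, and is orthogonal to $B+N$. By Girsanov's theorem, $B'$ and $B+N$ remain martingales, and the jump intensity grows by a factor of at most three.

So $Z$ is a martingale with bounded spot covariance. Its jumps have size at most $2a$ and intensity at most $3\eps/a^2=3a^{-r}$. Such a process has the representation of Section \ref{sec:2} on an extension \citep[Theorem 2.1.2]{JP12}, and Assumption \ref{assB} holds with a constant $K$.

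A block contributes $a^2ee'\iota\langle B\rangle_2$ to $C$ in rows 1 and 2, and nothing otherwise. The mean of this contribution is $a^2\vartheta m\eps\,\E\langle B\rangle_2/64$, and $\E\langle B\rangle_2\to m$. The variance of $C$ is at most $a^2=o(\eps^2)$. Hence $C/\eps\to\vartheta m^2/384$ in $\PP_\vartheta$-probability. It remains to show that the total variation distance between the laws of the data for $\vartheta=\pm1$ tends to zero.

\medskip\noindent$\bullet$ \emph{A representation of the derivative.}
Fix observation times in $\Omega_n$, and a function $g$ of the data with $|g|\le1$. Let $\E^j$ denote expectation with all blocks except the $j$th tilted. Then
\[
\frac d{d\vartheta}\E_\vartheta g=\sum_j\E^j[g\,\kappa_je_je_j'].
\]
Say that $\Pi_1$ is coarse at block $j$ if all its gaps meeting the block have length at least $\theta$. There are then at most two such gaps. Let $x_j(I)$ be the increment over $I$ of the rescaled path $a\,x_j((\cdot-s_j)/a^2)$, and put
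\[
q=\sum_I\frac{x_j(I)^2}{|I|}\le16,\qquad\Lambda(x_j)=\exp\Big(\sum_I\frac{x_j(I)\,W^{(1)}(I)}{|I|}-\frac q2\Big).
\]
If two gaps meet the block, let $\Lambda^*(x_j)=\frac12(\Lambda(x_j)-\Lambda(-x_j))$. If the block lies in a single gap $I$, subtract from this also the linear term $a\bar x_jW^{(1)}(I)/|I|$. Given $x_j$, the second moment of $\Lambda^*$ is $\sinh q$ in the first case and $\sinh q-q$ in the second.

Set $U_j=(1-e_j)\Lambda^*(x_j)$ if $\Pi_1$ is coarse at block $j$, and $U_j=e_j$ otherwise. Define $U_j'$ in the same way from $\Pi_2$, $e_j'$, $y_j$ and $W^{(2)}$.

Suppose that $\Pi_1$ is coarse at block $j$. By the Gaussian shift formula, we may replace $e_j$ by $(1-e_j)\Lambda(x_j)$ in $\E^j[g\,\kappa_je_je_j']$. On $\{e_j=0\}$, the function $g$ depends on $(x_j,y_j,\kappa_j)$ only through $y_j$. By \eqref{sym} and \eqref{regr} we may therefore replace $\Lambda$ by $\Lambda^*$. The same two steps then apply to $e_j'$, since on $\{e_j'=0\}$ the product $gU_j$ depends on $(x_j,y_j,\kappa_j)$ only through $x_j$. We obtain
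\[
\frac d{d\vartheta}\E_\vartheta g=\E_\vartheta\Big[g\sum_j\xi_j\Big],\qquad\xi_j=\frac{\kappa_jU_jU_j'}{1+\vartheta e_je_j'\kappa_j}.
\]
The total variation distance is thus at most $\mathcal I^{1/2}$, where $\mathcal I=\sup_\vartheta\E_\vartheta(\sum_j\xi_j)^2$.

\medskip\noindent$\bullet$ \emph{The size of $\mathcal I$.}
Put $\pi_j=(\theta/|I|)^3$ if block $j$ lies in a single gap $I$. Otherwise put $\pi_j=1\wedge\sum\theta/|I|$, where the sum runs over the gaps meeting the block. Define $\pi_j'$ from $\Pi_2$ in the same way. The second moments above give
\[
\E_\vartheta\xi_j^2\le K\eps\,\pi_j\pi_j' .
\]
For $j\ne l$ we have $\E_\vartheta[\xi_j\xi_l]=\E_0[\kappa_jU_jU_j'\,\kappa_lU_lU_l']$. This vanishes if no gap of $\Pi_1$ meets both blocks. Indeed, if $\Pi_1$ is coarse at block $j$, change the sign of $W^{(1)}(I)$ for the gaps meeting that block. Otherwise change the sign of $(x_j,\kappa_j)$, using \eqref{sym}. The same conclusion holds if no gap of $\Pi_2$ meets both blocks.

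Call a block inner if it lies in a single $I\cap J$. Two inner blocks are correlated only if they lie in the same $I\cap J$, and this set holds at most $\sqrt{|I||J|}/\theta$ blocks. Two blocks that are not inner are correlated only if all blocks between them are inner. Each of these is therefore correlated with at most two others of its kind. Treating the two groups separately, we get
\[
\mathcal I\le K\eps\sum_j\hat\pi_j\hat\pi_j',
\]
where $\hat\pi_j,\hat\pi_j'$ are defined like $\pi_j,\pi_j'$ with the exponent $3$ replaced by $5/2$.

Let $E$ be exponential with rate $n\lambda_1$. The density of $\ell$ and the Mecke formula give
\[
\E\hat\pi_j\le K\int_\theta^\infty(\theta/t)^{5/2}n^2t\,dt+2n\lambda_1\theta\ \E\big(1\wedge\theta/E\big)\le K(n\theta)^2L ,
\]
and the same bound holds for $\hat\pi_j'$. Since the clocks are independent,
\[
\E[\mathcal I\,1_{\Omega_n}]\le K\eps\,\theta^{-1}(n\theta)^4L^2\le Kn^4a^{8-r}L^2=K/L\to0 .
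\]
Together with $\PP(\Omega_n)\to1$, this proves the claim.
\end{proof}

\end{document}
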